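# Making Any Gaussian Metric Learner Exactly Minimax in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a learner of Mahalanobis distances must give up worst-case optimality in order to exploit prior information. We consider $n\ge(1+\alpha)d$ samples from a zero-mean Gaussian in $\mathbb R^d$, with $\alpha>0$ fixed and $d$ large, and we measure error by the LogDet divergence (Stein's loss). We give an algorithm that calls an arbitrary learner once, as a black box. For $n\le e^{\sqrt d}$ it has two guarantees. First, it is exactly minimax: its risk is below the James–Stein minimax value $R^*$ at every positive definite matrix, however wrong the learner may be. Second, it keeps the learner's accuracy: at every matrix of condition number at most $\exp(\exp\sqrt d)$, its risk is at most $1+O(d^{-1/12})$ times that of the learner, plus $e^{-\sqrt d}R^*$. Finally, we determine where this phenomenon ends. When $\log n=o(d)$, every learner can be matched by a minimax estimator to within $o(R^*)$, on all matrices of condition number at most $\kappa$, if and only if $\log\log\kappa=o(d)$.

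## 1. Introduction

Methods for learning a Mahalanobis distance owe much of their accuracy to prior information. Information-theoretic metric learning (ITML) (Davis et al., 2007) returns the matrix closest in LogDet divergence to a prior matrix, subject to distance constraints. Other methods assume that the matrix is sparse, banded, or nearly isotropic. When the prior information is right, the gain can be large. When it is wrong, the error can far exceed that of a method that assumes nothing.

The best possible protection against such failures has been known since (James & Stein, 1961). For Gaussian data, the smallest achievable worst-case expected LogDet divergence is an explicit number $R^*$, of order $d^2/n$. Estimators that achieve it are called minimax, and the inverse sample covariance is not among them. Minimax estimators have been found one at a time, each by a calculation tailored to its formula. Such calculations are not available for a general learning procedure, and many useful procedures are not minimax. It has therefore seemed necessary to choose between exact worst-case optimality and a free use of prior information.

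In this paper, we show that in high dimensions this choice is unnecessary. We give a wrapper that accepts any learner, with no assumption of smoothness, stability, equivariance or finite risk. Suppose that the data are zero-mean Gaussian, $d$ is large, and $(1+\alpha)d\le n\le e^{\sqrt d}$. Then the risk of the wrapped learner is below $R^*$ at every matrix. At every matrix of condition number at most $\exp(\exp\sqrt d)$, it also satisfies

$$\text{risk of the wrapped learner}\ \le\ \big(1+O(d^{-1/12})\big)\cdot\text{risk of the learner}+e^{-\sqrt d}R^*. \tag{1.1}$$

The bound is multiplicative, so it preserves fast rates and their leading constants. The wrapper uses all $n$ samples and adds $O(nd^2)$ arithmetic operations.

The wrapper tests the learner's answer and falls back on the James–Stein estimator if the test fails. Two obstacles have to be overcome. First, the learner can overfit any test based on data that it has seen. We therefore run it on a slightly perturbed sample, which it can hardly distinguish from a real one, and we validate its answer on the perturbation. Second, the James–Stein estimator has risk exactly $R^*$ everywhere, which leaves nothing to pay for even a rare wrong decision. We pay with a very small improvement that decays only as the inverse square of the log condition number.

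We then show that the doubly exponential range is a property of the problem. For $\log n=o(d)$, the price of minimaxity on matrices of condition number at most $\kappa$ is $o(R^*)$ precisely when $\log\log\kappa=o(d)$. When $\log\log\kappa\gg d$, some learners have risk $o(R^*)$ under a prior on which every minimax estimator has risk $(1-o(1))R^*$. These learners are decoders for error-correcting codes.

## 2. Related Work

James and Stein (1961) computed $R^*$ and attained it with an estimator based on the Cholesky factorization. Minimaxity follows from the invariance theory of (Kiefer, 1957); see also (Maruyama & Strawderman, 2018). Orthogonally equivariant improvements appear in (Takemura, 1984; Dey & Srinivasan, 1985; Perron, 1992), and (Tsukuma, 2015) gives a unified treatment. Such estimators have the same risk at a matrix and at all of its rotations, so they cannot exploit sparsity or a list of constraints.

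A separate line of work seeks accuracy under structure. Examples include the graphical lasso (Friedman et al., 2008), banding (Bickel & Levina, 2008), nonlinear shrinkage (Ledoit & Wolf, 2018) and hierarchical Bayes rules (Yekutieli et al., 2026). The guarantees there are rates, limits, or comparisons with an oracle. Our result adds exact minimaxity to any such method.

The problem of doing well under a prior subject to a bound on maximum risk goes back to (Hodges & Lehmann, 1952). For a normal mean, (Berger, 1982) showed that the Stein effect can reconcile minimaxity with prior information. Minimax shrinkage toward several targets is developed in (George, 1986; Bhagwat et al., 2026). These works treat particular priors or targets. To our knowledge, neither a reduction for arbitrary estimators nor the threshold of Section 5 was known.

Our proofs borrow several ideas. Switching away from a default estimate only after a confident comparison of losses is the idea behind c-values (Trippe et al., 2023). Our perturbation is an instance of data fission by conjugacy (Leiner et al., 2025). That a slightly degraded sample can pass for a full one is the theme of sample amplification (Axelrod et al., 2024). Lemma 2 is a variant of the log-scale shrinkage of (Berger, 1980; Dey & Srinivasan, 1985). The lower bound combines Kiefer's almost invariant priors with Shannon's random coding and the normal approximation to the information density (Strassen, 1962; Polyanskiy et al., 2010).

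## 3. Problem Formulation

We observe a $d\times n$ matrix $X$ whose columns are independent draws from $N(0,A^{-1})$, where $A\succ0$ is the unknown Mahalanobis matrix. For example, if the classes are Gaussian with common covariance $A^{-1}$, then the differences within disjoint similar pairs, divided by $\sqrt2$, form such a sample. The matrix $S=XX^T$ is sufficient and has the Wishart distribution $\mathcal W(n,A^{-1})$.

A *learner*, or estimator, $\delta$ is any measurable and possibly randomized map from $X$ to a positive definite matrix. It may use fixed side information, such as a prior matrix or constraints, and this information need not be correct. The loss of an estimate $\hat A$ is

$$D_{\ell d}(A,\hat A)=\operatorname{tr}(A\hat A^{-1})-\log\det(A\hat A^{-1})-d. \tag{3.1}$$

This is Stein's loss for the covariance estimate $\hat A^{-1}$, and it is strictly convex in $\hat A^{-1}$. The risk is $R(A,\delta)=E\,D_{\ell d}(A,\delta(X))$. We write $R^*=\inf_\delta\sup_AR(A,\delta)$, and we call $\delta$ *minimax* if $R(A,\delta)\le R^*$ for all $A$. Our bounds hold even for the truncated risk

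$$\bar R(A,\delta)=E\min\{D_{\ell d}(A,\delta(X)),R^*\}\le R(A,\delta).$$

Throughout, $\alpha>0$ is fixed, $n\ge(1+\alpha)d$, and $d$ is sufficiently large in terms of $\alpha$. The letters $c,C$ denote positive constants that depend only on $\alpha$. We put $\rho=d^2/n$ and write $\kappa(A)$ for the condition number.

Let $\ell(M)=\operatorname{tr}M-\log\det M-d$. The scalar inequality $x-1-\log x\ge(x-1)^2/(2\max\{1,x\})$ gives, for $M\succ0$,

$$\|M-I\|_F^2\le2\max\{1,\|M\|\}\,\ell(M),\qquad \|M-I\|_F\le\sqrt{2\ell(M)}+2\ell(M). \tag{3.2}$$

Write $A^{-1}=\theta\theta^T$ and $S=TT^T$ for the Cholesky factorizations, and put $U=\theta^{-1}T$ and $W=UU^T\sim\mathcal W(n,I)$. By Bartlett's decomposition, the entries of $U$ are independent, with $U_{ii}^2\sim\chi^2_{\nu_i}$ for $\nu_i=n-i+1$, and with $U_{ij}\sim N(0,1)$ for $i>j$. Let $b_i=n+d+1-2i$ and $b=\operatorname{diag}(b_i)$, so that $E\,U^TU=b$. The James–Stein estimator is $\delta_0(S)=(Tb^{-1}T^T)^{-1}$. Its loss is

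$$L_0(W)=\sum_{i=1}^dL_{0i},\qquad L_{0i}=\frac{(U^TU)_{ii}}{b_i}-\log\frac{U_{ii}^2}{b_i}-1. \tag{3.3}$$

The terms are independent, and their laws do not depend on $A$. The theorem of (James & Stein, 1961) states that $R^*=E\,L_0=\sum_i(\log b_i-E\log\chi^2_{\nu_i})$.

**Lemma 1.** *We have $\rho/8\le R^*\le C\rho$ and $\operatorname{Var}L_{0i}\ge2(d-i)/b_i^2$. For $|t|\le cn$,*

$$\log E\,e^{t(L_{0i}-EL_{0i})}\le Cdt^2/n^2 .$$

*Consequently $\operatorname{Var}L_0\le C\rho^2/d^2$, and $\Pr(|L_0-R^*|>uR^*)\le2e^{-cu^2d^2}$ for $0<u\le1$.*

*Proof.* We have $b_i-\nu_i=d-i$ and $0\le\log\nu-E\log\chi^2_\nu\le2/\nu$. Hence $\sum_i(d-i)/b_i\le R^*\le\sum_i(d-i+2)/\nu_i$, which gives the first claim.

Up to an affine function of $t$, the quantity $\log Ee^{tL_{0i}}$ equals $\log\Gamma(\nu_i/2-t)-(b_i/2-t)\log(b_i/2-t)$. Its second derivative is

$$\psi'(\nu_i/2-t)-\frac1{b_i/2-t},$$

where the trigamma function satisfies $1/x\le\psi'(x)\le1/x+1/x^2$. This derivative is at least $2(d-i)/b_i^2$ at $t=0$, and it is at most $Cd/n^2$ for $|t|\le(n-d)/4$. Summing over $i$ and applying Chernoff's bound gives the rest. ∎

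We also need the standard bound on the Wishart spectrum. For $r\ge d$, the square roots of the eigenvalues of a $\mathcal W(r,I)$ matrix all lie within $\sqrt d+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Fix $\beta\in(0,1/4]$ with $1+2\beta\le(1-\beta)\sqrt{1+\alpha}$. Let $\mathcal G$ be the set of positive definite matrices whose eigenvalues all lie in

$$\mathcal I=\{\lambda>0:|\sqrt\lambda-\sqrt n|\le(1+2\beta)\sqrt d\}.$$

Then

$$W\in\mathcal G\quad\Longrightarrow\quad\beta^2I\preceq W/n\preceq4I\quad\text{and}\quad\|W/n-I\|_F\le C\sqrt\rho. \tag{3.4}$$

## 4. Algorithm

In this section, we first construct an estimator whose risk lies slightly below $R^*$. We then show how to split the information in $S$ between the learner and a test, and we prove that the test is accurate. Together these steps give our main theorem.

The algorithm accepts $m$ learners at once. Its parameters are a tolerance $\eta$, a range $\Lambda$ and a confidence level $J$, which satisfy

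$$0<\eta\le1,\qquad 1\le J\le\Lambda,\qquad \max\{n,m\}\le e^\Lambda,\qquad \Lambda\sqrt J\le c_0\eta^3d. \tag{4.1}$$

Here $c_0>0$ is a sufficiently small constant depending only on $\alpha$. In particular, (4.1) forces both $d$ and $\Lambda$ to be large.

### 4.1. A Minimax Estimator with Room to Spare

For $S=TT^T$, let $y(S)\in\mathbb R^d$ be the vector $(\log T_{ii}^2)_i$ with its mean subtracted. Since $T_{ii}=\theta_{ii}U_{ii}$, and since each $T_{ii}^2$ lies between the extreme eigenvalues of $S$,

$$y(S)=y(A^{-1})+y(W),\qquad |y(S)|\le\sqrt d\,\log\kappa(S). \tag{4.2}$$

The variables $\log(U_{ii}^2/n)$ have bounded moments, so $(E|y(W)|^8)^{1/8}\le C\sqrt d$. With $y=y(S)$, define

$$\delta_+(S)=\Big(T\operatorname{diag}\Big(\frac{1+\phi_i}{b_i}\Big)T^T\Big)^{-1},\qquad \phi_i=-\frac{b_i}{4n^2}\cdot\frac{y_i}{1+|y|^2}.$$

**Lemma 2.** *For every $A$,*

$$R(A,\delta_+)\le R^*-\frac{c}{n^3\,(1+|y(A^{-1})|^2)}.$$

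*Proof.* The loss of $\delta_+$ exceeds $L_0$ by $\sum_i[\phi_i(U^TU)_{ii}/b_i-\log(1+\phi_i)]$. For $\omega\sim\chi^2_\nu$, integration by parts gives $E[\omega f(\log\omega)]=E[\nu f(\log\omega)+2f'(\log\omega)]$. The off-diagonal entries of $U$ are independent of $y$. Writing $\partial_i=\partial/\partial\log T_{ii}^2$, we obtain

$$R(A,\delta_+)-R^*=E\sum_i\Big[\phi_i-\log(1+\phi_i)+\frac{2\partial_i\phi_i}{b_i}\Big].$$

Since $b_i\le2n$ and $|\phi_i|\le1/2$,

$$\sum_i[\phi_i-\log(1+\phi_i)]\le\sum_i\phi_i^2\le\frac1{4n^2(1+|y|^2)}.$$

Moreover,

$$\sum_i\partial_i\frac{y_i}{1+|y|^2}=\frac{d-1}{1+|y|^2}-\frac{2|y|^2}{(1+|y|^2)^2}\ge\frac{d-3}{1+|y|^2}.$$

For $d\ge4$, it follows that $R(A,\delta_+)-R^*\le-(4n^2)^{-1}E(1+|y|^2)^{-1}$. Jensen's inequality and the bound $E|y|^2\le2|y(A^{-1})|^2+Cd$ complete the proof. ∎

### 4.2. Splitting a Wishart Matrix

To test a candidate we must estimate its loss, which is an affine function of $A$ up to a term that does not depend on the candidate. Held-out samples give unbiased estimates of linear functions of $A^{-1}$, so they are poorly suited to this task. Instead, we hide a small amount of information from the learner by adding Wishart noise. The resulting procedure is Algorithm 1.

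---

**Algorithm 1** Minimax wrapper

**Input:** $S$: scatter matrix; $\delta_1,\dots,\delta_m$: learners; $\eta,\Lambda,J$: parameters.

**Output:** a Mahalanobis matrix.

1. Set $\xi=\eta/20$ and $k=\lceil27d\sqrt J/\xi\rceil$. With probability $e^{-2\Lambda}$, **return** $\delta_+(S)$.
2. Draw $Q\sim\mathcal W(kn,S^{-1})$. Set $B=Q/k$ and $S'=nB^{-1}$.
3. Set $X'=S'^{1/2}O$, where $O$ is a uniformly random $d\times n$ matrix with orthonormal rows.
4. Set $\check A=(k+1)B-(k/n)BSB$ and $A'=\delta_0(S')$.
5. For each $j$:
   - 5.1. Clip the eigenvalues of $B^{-1/2}\delta_j(X')B^{-1/2}$ to $[\beta^2,4]$. Multiply the result by $B^{1/2}$ on both sides to obtain $A_j$.
   - 5.2. Set $\hat L_j=R^*+\operatorname{tr}\big(\check A(A_j^{-1}-A'^{-1})\big)+\log\det(A_jA'^{-1})$.
6. Let $\hat\jmath$ minimize $\hat L_j$. If $\hat L_{\hat\jmath}\le(1-3\xi)R^*$ and $|y(S)|\le e^{2\Lambda}$, **return** $A_{\hat\jmath}$. Otherwise **return** $\delta_0(S)$.

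---

The matrix $Q$ can be drawn in $O(d^3)$ operations by Bartlett's decomposition. Apart from one call to each learner, the cost is $O(nd^2+md^3)$.

Put $K=kn$ and $W'=\theta^{-1}S'\theta^{-T}$. Then

$$W'=W^{1/2}(KV^{-1})W^{1/2},\qquad V\sim\mathcal W(K,I)\text{ independent of }W. \tag{4.3}$$

The next lemma shows that $S$ is still Wishart given $S'$, and that $S'$ can stand in for $S$.

**Lemma 3.**

*(a) Given $B$, we have $S\sim\mathcal W(n+K,(A+kB)^{-1})$.*

*(b) With probability at least $1-4e^{-\beta^2d/2}$, both $W$ and $W'$ lie in $\mathcal G$.*

*(c) For every measurable $f$ with values in $[0,1]$,*

$$E[f(W');W'\in\mathcal G]\le\min\Big\{e^\xi Ef(W)+e^{-J-3},\ 2\sqrt{Ef(W)}\Big\}.$$

*Proof.* The joint density of $(S,Q)$ is proportional to

$$(\det S)^{(n+K-d-1)/2}(\det Q)^{(K-d-1)/2}e^{-\operatorname{tr}((A+Q)S)/2},$$

which gives (a).

For (b), apply the spectral bound to $W$ with $t=\beta\sqrt d$ and to $V$ with $t=\sqrt d$. By (4.3), passing from $W$ to $W'$ then moves the square roots of the extreme eigenvalues by at most $2\sqrt n\cdot4\sqrt{d/K}\le\beta\sqrt d$.

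For (c), integrate out $S$ and change variables. The density of $W'$ is proportional to $(\det W')^{(n-d-1)/2}\det(KI+W')^{-(n+K)/2}$. Its ratio to the density of $W$, at a point $M$, is therefore $e^{\operatorname{tr}q(M)}/Ee^{\operatorname{tr}q(W)}$, where

$$q(\lambda)=\frac{\lambda-n}2-\frac{n+K}2\log\frac{K+\lambda}{K+n},\qquad q'(\lambda)=\frac{\lambda-n}{2(K+\lambda)}.$$

Let $\bar q(\lambda)$ be the value of $q$ at the point of $\mathcal I$ nearest to $\lambda$. Then $\bar q\le q$, with equality on $\mathcal I$. Put $Y=\operatorname{tr}\bar q(W)-E\operatorname{tr}\bar q(W)$. Jensen's inequality gives $Ee^{\operatorname{tr}q(W)}\ge e^{E\operatorname{tr}\bar q(W)}$, and so

$$E[f(W');W'\in\mathcal G]\le E[e^Yf(W)].$$

The function $s\mapsto\bar q(s^2)$ is $9\sqrt d/k$-Lipschitz. Write $W=GG^T$ with $G$ a standard Gaussian $d\times n$ matrix. The vector of singular values of $G$ is 1-Lipschitz in the Frobenius norm, so $Y$ is a $\sigma$-Lipschitz function of $G$, with

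$$\sigma=9d/k\le\xi/(3\sqrt J).$$

Gaussian concentration gives $Ee^{tY}\le e^{t^2\sigma^2/2}$ (Boucheron et al., 2013). Taking $t=2$ and using the Cauchy–Schwarz inequality proves the second bound. Taking $t=\xi/\sigma^2\ge1$ gives

$$E[e^Y;Y>\xi]\le e^{-(t-1)\xi}Ee^{tY}\le e^{\xi-\xi^2/(2\sigma^2)}\le e^{-J-3},$$

which proves the first. ∎

### 4.3. Scoring the Candidates

Let $L_j=D_{\ell d}(A,A_j)$. We now show that $\hat L_j$ estimates $L_j$, whatever the learner does.

**Lemma 4.** *For every $A$ there is an event $\Omega$, of probability at least $1-e^{-48\Lambda}$, on which $W,W'\in\mathcal G$, $|L_0(W)-R^*|\le\xi R^*$, and, for all $j$,*

$$L_j\le D_{\ell d}(A,\delta_j(X')),\qquad |\hat L_j-L_j|\le\xi(R^*+L_j).$$

*Proof.* By Lemmas 1 and 3, outside an event of probability $4e^{-\beta^2d/2}+Ce^{-c\xi^2d^2}$, both $W$ and $W'$ lie in $\mathcal G$, and both $L_0(W)$ and $L_0(W')$ are within $\xi R^*/2$ of $R^*$.

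Now condition on $B$, $O$ and the learners' random choices, and suppose that $W'\in\mathcal G$. The matrix $a=B^{-1/2}AB^{-1/2}$ has the same eigenvalues as $W'/n$, so (3.4) applies to it.

*Clipping.* Work in an eigenbasis of $B^{-1/2}\delta_j(X')B^{-1/2}$, with eigenvalues $x_i$. The loss is $\sum_i(a_{ii}/x_i+\log x_i)$ plus a constant. The $i$-th term decreases for $x_i<a_{ii}$ and increases afterwards, and $a_{ii}\in[\beta^2,4]$. Thus clipping cannot increase the loss, which is the first inequality.

*The error of the score.* Put $\check a=B^{-1/2}\check AB^{-1/2}$ and $\Delta_j=B^{1/2}(A_j^{-1}-A'^{-1})B^{1/2}$. Since $D_{\ell d}(A,A')=L_0(W')$,

$$\hat L_j-L_j=R^*-L_0(W')+\operatorname{tr}\big((\check a-a)\Delta_j\big). \tag{4.4}$$

The matrix $M_j=a^{1/2}B^{1/2}A_j^{-1}B^{1/2}a^{1/2}$ has norm at most $4/\beta^2$, and $\ell(M_j)=L_j$. By (3.2) and (3.4),

$$\|B^{1/2}A_j^{-1}B^{1/2}-a^{-1}\|_F\le C\sqrt{L_j},\qquad\|a^{-1}-I\|_F\le C\sqrt\rho.$$

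The matrix $B^{1/2}A'^{-1}B^{1/2}$ has eigenvalues $n/b_i$, so it too is within $C\sqrt\rho$ of $I$. Therefore

$$\|\Delta_j\|_F\le C\big(\sqrt\rho+\sqrt{L_j}\big). \tag{4.5}$$

By Lemma 3(a), $B^{1/2}SB^{1/2}=(kI+a)^{-1/2}H(kI+a)^{-1/2}$, where conditionally $H\sim\mathcal W(r,I)$ with $r=(k+1)n$. Substituting into the definition of $\check A$ gives

$$\check a-a=a(I-a)(kI+a)^{-1}-\frac kn(kI+a)^{-1/2}(H-rI)(kI+a)^{-1/2}.$$

The first term has Frobenius norm at most $C\sqrt\rho/k$. The second contributes $-\operatorname{tr}(\Gamma_j(H-rI))/n$ to (4.4), where $\Gamma_j$ is a fixed symmetric matrix with $\|\Gamma_j\|_F\le\|\Delta_j\|_F$. This trace is a sum of independent centered $\chi^2_r$ variables, weighted by the eigenvalues of $\Gamma_j$. By Bernstein's inequality, its absolute value is at most $C\|\Delta_j\|_F\sqrt{r\Lambda}$ with probability at least $1-2e^{-50\Lambda}$. In that case,

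$$\big|\operatorname{tr}((\check a-a)\Delta_j)\big|\le C\Big(\frac1k+\frac{\sqrt{k\Lambda}}d\Big)\sqrt\rho\,\|\Delta_j\|_F .$$

By (4.1), the expression in parentheses is at most $C\sqrt{c_0}\,\xi$. For small $c_0$, (4.5) and Lemma 1 then bound the right side by $\xi(R^*+L_j)/2$. Together with (4.4), this is the second inequality.

By a union bound over the $m\le e^\Lambda$ learners, the total failure probability is at most $4e^{-\beta^2d/2}+Ce^{-c\xi^2d^2}+2e^{-49\Lambda}\le e^{-48\Lambda}$. ∎

### 4.4. Minimaxity and Accuracy

We can now state our main result.

**Theorem 1.** *Let $n\ge(1+\alpha)d$, let (4.1) hold, and let $\tilde\delta$ be Algorithm 1 applied to arbitrary learners $\delta_1,\dots,\delta_m$.*

*(a) For every $A\succ0$, we have $R(A,\tilde\delta)<R^*$.*

*(b) If $m=1$ and $\log\kappa(A)\le e^\Lambda$, then*

$$R(A,\tilde\delta)\le(1+\eta)\,\bar R(A,\delta_1)+e^{-J}R^*.$$

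*(c) For general $m$, if $\log\kappa(A)\le e^\Lambda$, then*

$$R(A,\tilde\delta)\le\min_j\bar R(A,\delta_j)+(\eta+e^{-J})R^*.$$

*Proof.* Let $L$ be the loss of the output of step 6. We first bound the loss of every candidate, on or off $\Omega$. Since $S'/(4n)\preceq A_j^{-1}\preceq S'/(\beta^2n)$,

$$L_j\le\Xi:=\beta^{-2}\operatorname{tr}(W'/n)-\log\det(W'/n)+d\log4 .$$

We claim that $(E\,\Xi^2)^{1/2}\le Cd$. By (4.3), $\operatorname{tr}W'$ is a combination of the eigenvalues of $W$ with coefficients distributed as $K/\chi^2_{K-d+1}$, independently of $W$. Also, $\log\det(W'/n)=\log\det(W/n)-\log\det(V/K)$ is a sum of $2d$ variables with bounded second moments. The claim follows from Minkowski's inequality.

*Part (a).* On $\Omega$, an accepted candidate satisfies $(1-\xi)L_{\hat\jmath}-\xi R^*\le(1-3\xi)R^*$. Hence

$$L_{\hat\jmath}\le(1-\xi)R^*\le L_0(W). \tag{4.6}$$

So $L$ can exceed $L_0(W)$ only when $\Omega$ fails and $|y(S)|\le e^{2\Lambda}$. Put $v=|y(A^{-1})|$. By (4.2), the second condition implies $v\le e^{2\Lambda}+|y(W)|$. Hölder's inequality with exponents $2,4,4$ gives

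$$EL-R^*\le\frac{E\big[\Xi\cdot1_{\Omega^c}\cdot\big(1+(e^{2\Lambda}+|y(W)|)^2\big)\big]}{1+v^2}\le\frac{Cd\,e^{-12\Lambda}e^{4\Lambda}}{1+v^2}\le\frac{Ce^{-7\Lambda}}{1+v^2}.$$

By Lemma 2, step 1 contributes a saving of at least

$$\frac{c\,e^{-2\Lambda}}{n^3(1+v^2)}\ge\frac{c\,e^{-5\Lambda}}{1+v^2}.$$

Since $\Lambda$ is large, the saving exceeds the cost for every $A$.

*Parts (b) and (c).* Let $\log\kappa(A)\le e^\Lambda$. On $\Omega$, (4.2) and (3.4) give $|y(S)|\le\sqrt d\,(e^\Lambda+C)\le e^{2\Lambda}$. A rejection then implies $(1+\xi)L_{\hat\jmath}>(1-4\xi)R^*$, while $L=L_0(W)\le(1+\xi)R^*$. For $\xi\le1/20$ we have $(1+\xi)^2/(1-4\xi)\le1+8\xi$. Combining this with (4.6),

$$L\le(1+8\xi)\min\{L_{\hat\jmath},R^*\}\quad\text{on }\Omega. \tag{4.7}$$

Given $S$, the true sample $X$ is distributed as $S^{1/2}O$. Thus $\delta_j(X')$ arises from $S'$ exactly as $\delta_j(X)$ arises from $S$. Apply Lemma 3(c) to the conditional expectation of the truncated loss divided by $R^*$, and use the first inequality of Lemma 4:

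$$E[\min\{L_j,R^*\};\Omega]\le e^\xi\bar R(A,\delta_j)+e^{-J-3}R^*. \tag{4.8}$$

Step 1 contributes at most $e^{-2\Lambda}R^*$ to the risk. The event $\Omega^c$ contributes at most $E[(L_0+\Xi);\Omega^c]\le Cd\,e^{-24\Lambda}\le e^{-2\Lambda}R^*$. Since $(1+8\xi)e^\xi\le1+\eta$ and $J\le\Lambda$, (4.7) and (4.8) prove (b).

For (c), the inequality $\hat L_{\hat\jmath}\le\hat L_j$ gives $(1-\xi)L_{\hat\jmath}\le(1+\xi)L_j+2\xi R^*$ on $\Omega$. Hence $\min\{L_{\hat\jmath},R^*\}\le\min\{L_j,R^*\}+5\xi R^*$, and (4.7) yields $L\le\min\{L_j,R^*\}+13\xi R^*$. We conclude with (4.8) as before. ∎

Taking $\Lambda=J=\sqrt d$ and $\eta=c_0^{-1/3}d^{-1/12}$ gives (1.1). Some additive term is unavoidable. A constant learner has zero risk at one matrix, and any estimator with zero risk there is constant almost everywhere and so has unbounded risk.

## 5. The Price of Minimaxity

In this section, we show that the restriction on the condition number in Theorem 1 cannot be removed, and that the order $d$ for $\Lambda$ is correct.

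### 5.1. Problem Formulation

We measure the cost of insisting on minimaxity by

$$\mathcal P(\Lambda)=\sup_\delta\ \inf_{\tilde\delta\text{ minimax}}\ \sup_{A:\ \log\kappa(A)\le e^\Lambda}\frac{R(A,\tilde\delta)-R(A,\delta)}{R^*}.$$

This quantity lies in $[0,1]$. A value near 0 means that every learner has a minimax counterpart that is essentially as good. A value near 1 means that minimaxity can forfeit the entire gain of some learner.

To bound $\mathcal P$ from below, we construct a prior under which a minimax estimator can almost never depart from $\delta_0$. We then draw from this prior a code so dense that its data distribution is not much larger than that of the prior, yet so sparse that it can be decoded.

### 5.2. Construction and Analysis

Write a lower triangular matrix with positive diagonal as $\theta=Ze^g$, where $Z$ is unit lower triangular and $e^g=\operatorname{diag}(e^{g_i})$. The product rule is

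$$Ze^g\cdot Z'e^{g'}=Z(e^gZ'e^{-g})\,e^{g+g'}. \tag{5.1}$$

It follows that the measure $\mu=dZ\,dg$ is invariant under right multiplication, and that $\mu(\theta E)=\chi(\theta)\mu(E)$ with $\chi(\theta)=\prod_{i>j}e^{g_i-g_j}$.

Let $h\ge n^7$. Put $\gamma_i=g_i-g_{i+1}$ for $i<d$, and $\gamma_d=g_d$. For $s=0,1,2$, define

$$F_s=\big\{\theta:\ |Z_{ij}|\le1-s/h\ \ (i>j),\quad h^2+2sh\le\gamma_i\le2h^2-2sh\ \ (i\le d)\big\}.$$

Also let $\mathcal B=\{U:\|U\|\le e^h,\ \|U^{-1}\|\le e^h\}$, so that $\mathcal B=\mathcal B^{-1}$. By (5.1), multiplying an element of $F_0$ on the right by an element of $\mathcal B$ moves each $\gamma_i$ by at most $2h$, and each $Z_{ij}$ by at most $de^{2h-h^2}\le1/h$. Hence

$$F_{s+1}\mathcal B\subset F_s,\qquad\mu(F_2)\ge(1-Cd^2/h)\,\mu(F_0). \tag{5.2}$$

For $\theta\in F_0$, the entries of $Z^{-1}$ are at most $2^d$ in absolute value, so $\log\kappa(\theta\theta^T)\le5dh^2$.

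For a non-randomized estimator $\delta(S)$, define

$$M=b^{1/2}T^{-1}\delta(S)^{-1}T^{-T}b^{1/2},\qquad P=b^{-1/2}U^TUb^{-1/2}.$$

The matrix $M$ is a function of $T$, and it equals $I$ for $\delta_0$. Expanding (3.1) gives

$$D_{\ell d}(A,\delta(S))=L_0+\ell(M)+\operatorname{tr}\big((P-I)(M-I)\big). \tag{5.3}$$

Bartlett's decomposition gives $EP=I$ and $E\|P-I\|_F^2\le C\rho$. If $UU^T\in\mathcal G$, then (3.4) gives $cI\preceq P\preceq CI$ and $\|P-I\|_F\le C\sqrt\rho$.

The first step is that a minimax estimator must agree closely with $\delta_0$ on most of $F_1$.

**Lemma 5.** *Every non-randomized minimax estimator satisfies*

$$\int_{F_1}\ell(M(T))\,\mu(dT)\le Cd^3\mu(F_0)/h.$$

*Proof.* Let $D(U,M)\ge0$ denote the right side of (5.3). Integrate the risk over $\theta\in F_0$, substitute $T=\theta U$, and use right invariance and (5.2):

$$R^*\mu(F_0)\ge E\int1_{F_0}(TU^{-1})\,D(U,M(T))\,\mu(dT)\ge\int_{F_1}E\big[D(U,M(T));U\in\mathcal B\big]\,\mu(dT).$$

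For fixed $M$, we have $E\,D(U,M)=R^*+\ell(M)$. By (3.2), the $L^2$ norm of $D(U,M)$ is at most $Cd(1+\ell(M))$. Markov's inequality, with $E\operatorname{tr}W=nd$ and $E\operatorname{tr}W^{-1}=d/(n-d-1)$, gives $\Pr(U\notin\mathcal B)\le h^{-2}$. Thus the last integrand is at least $R^*-Cd/h+\ell(M(T))/2$. The lemma follows from (5.2) and $R^*\le Cd$. ∎

Let $\Phi$ denote the standard normal distribution function.

**Theorem 2.** *Let $n\ge(1+\alpha)d$ with $d$ sufficiently large, and let $z>0$. There are a learner $\delta$ and a finitely supported prior $\pi$, on matrices with $\log\kappa(A)\le e^{C(zd+\log n)}$, such that*

$$\int R(A,\delta)\,d\pi\le\big(\Phi(-z)+Cd^{-1/2}\big)R^*,$$

*whereas every minimax estimator $\tilde\delta$ satisfies*

$$\int R(A,\tilde\delta)\,d\pi\ge\big(\Phi(z)-Cd^{-1/2}\big)R^*.$$

*Proof.* *The information density.* The density of $U$ with respect to $\mu$ is $p(U)\propto\prod_iU_{ii}^{b_i}\,e^{-\|U\|_F^2/2}$. Hence

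$$\log p(U)=\text{const}-\tfrac12\sum_ib_iL_{0i}.$$

By Lemma 1, the variance $\tau^2$ of this sum lies between $d(d-1)/4$ and $Cd^2$. The same lemma, with $t=\pm n/\sqrt d$, shows that each summand has third absolute central moment at most $Cd^{3/2}$. Define $p_\pm$ by $\log p_\pm=E\log p(U)\pm z\tau$. The Berry–Esseen theorem gives

$$\Pr(p(U)<p_-)\le\Phi(-z)+Cd^{-1/2},\qquad\Pr(p(U)\le p_+)\ge\Phi(z)-Cd^{-1/2}. \tag{5.4}$$

Take $h=n^7p_+/p_-$. Every $\theta\in F_0$ then satisfies the stated bound on the condition number.

*The code.* Given $\theta$, the density of $T=\theta U$ with respect to $\mu$ is $\chi(\theta)^{-1}p(\theta^{-1}T)$. By right invariance, $\int\Pr(\theta U\in E)\,\mu(d\theta)=\mu(E)$ for all $E$. Therefore

$$\int\chi(\theta)^{-1}p(\theta^{-1}T)\,\mu(d\theta)=1\quad\text{for almost every }T. \tag{5.5}$$

Let $\Pi$ be a Poisson process on the compact set $F_2$ with intensity $(p_-/d)\,\chi^{-1}\mu$. For $\theta\in\Pi$, let $\varepsilon(\theta)$ be the probability, over $U$, that the event

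$$\mathcal E:\qquad\sum_{\theta'\in\Pi\setminus\{\theta\}}p(\theta'^{-1}\theta U)<p_-$$

fails. Put $w=\sum_{\theta\in\Pi}\chi(\theta)$ and $w_0=Ew=p_-\mu(F_2)/d$.

We use the Mecke formula (Last & Penrose, 2017): for a Poisson process with intensity $\lambda$ and $f\ge0$, one has $E\sum_{\theta\in\Pi}f(\theta,\Pi\setminus\{\theta\})=\int Ef(\theta,\Pi)\,\lambda(d\theta)$. Together with (5.5) and Markov's inequality, it gives $E\sum_{\theta\in\Pi}\chi(\theta)\varepsilon(\theta)\le w_0/d$. We may therefore fix a realization of $\Pi$ with

$$w-\frac d2\sum_{\theta\in\Pi}\chi(\theta)\varepsilon(\theta)\ge\frac{w_0}2.$$

Let $\pi$ give mass $\chi(\theta)/w$ to the matrix $(\theta\theta^T)^{-1}$, for each $\theta\in\Pi$. Then $w\ge w_0/2$, and under $\pi$ we have $\Pr(\mathcal E^c)\le2/d$. The joint density of $(\theta,T)$ is $p(\theta^{-1}T)/w$, with respect to counting measure times $\mu$.

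*The learner.* The learner looks for a $\theta'\in\Pi$ such that $U'=\theta'^{-1}T$ satisfies $p(U')\ge p_-$ and $U'U'^T\in\mathcal G$. It returns $(\theta'\theta'^T)^{-1}$ for the first such $\theta'$, and it returns $\delta_0(S)$ if there is none.

In either case $M=I$ or $M=b^{1/2}(U'^TU')^{-1}b^{1/2}$, so $\|M-I\|_F\le C\sqrt\rho$ and $\ell(M)\le C\rho$. By (5.3), the loss has $L^2$ norm at most $C\rho$. The event $\mathcal E\cap\{W\in\mathcal G\}$ has probability at least $1-3/d$. On it, the loss is 0 if $p(U)\ge p_-$, and it is $L_0$ otherwise. The Bayes risk is thus at most

$$E[L_0;\,p(U)<p_-]+C\rho\,d^{-1/2}.$$

Lemma 1 gives $E|L_0-R^*|\le C\rho/d$, and the first claim follows from (5.4).

*Minimax estimators.* Replacing $\tilde\delta^{-1}$ by its conditional expectation given $S$ does not increase the risk at any $A$. We may therefore assume that $\tilde\delta$ is a non-randomized function of $S$. Let

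$$\mathcal E'=\mathcal E\cap\{W\in\mathcal G\}\cap\{p(U)\le p_+\}.$$

On $\mathcal E'$ we have $U\in\mathcal B$, so $T\in F_1$, and also $\sum_{\theta'\in\Pi}p(\theta'^{-1}T)\le2p_+$. The formula for the joint density and Lemma 5 give

$$E[\ell(M);\mathcal E']\le\frac{2p_+}w\int_{F_1}\ell(M)\,d\mu\le\frac{Cd^4p_+}{h\,p_-}\le Cn^{-3}.$$

By (5.3) and (3.2), the loss on $\mathcal E'$ is at least $L_0-C\sqrt\rho\,\big(\sqrt{\ell(M)}+\ell(M)\big)$. The Bayes risk is therefore at least

$$R^*\Pr(\mathcal E')-C\rho/d-C\sqrt\rho\,n^{-3/2}.$$

Since $\Pr(\mathcal E')\ge\Phi(z)-Cd^{-1/2}$ by (5.4), the second claim follows. ∎

The two theorems together locate the threshold.

**Corollary 1.** *Let $d\to\infty$ with $n\ge(1+\alpha)d$ and $\log n=o(d)$, and let $\Lambda=\Lambda(d)\ge0$. Then $\mathcal P(\Lambda)\to0$ if and only if $\Lambda=o(d)$. If $\Lambda/d\to\infty$, then $\mathcal P(\Lambda)\to1$.*

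*Proof.* Suppose that $\Lambda=o(d)$. For any fixed $\eta$ and $J$, condition (4.1) eventually holds with $\max\{\Lambda,\log n\}$ in place of $\Lambda$. Theorem 1 then gives $\limsup\mathcal P\le\eta+e^{-J}$.

If instead $\Lambda/d$ is bounded away from zero along a subsequence, apply Theorem 2 with $z=c\Lambda/d$. It gives $\mathcal P(\Lambda)\ge2\Phi(c\Lambda/d)-1-Cd^{-1/2}$, which proves the remaining claims. ∎

## 6. Applications and Limitations

We now describe three consequences of Theorem 1. In each, we assume (4.1), and the accuracy guarantees apply when $\log\kappa(A)\le e^\Lambda$.

**Untrusted priors and constraints.** Let $\hat A$ be the output of ITML for a fixed prior matrix and fixed constraints. Wrapping the constant learner $\hat A$ gives a minimax estimator with risk at most $(1+\eta)D_{\ell d}(A,\hat A)+e^{-J}R^*$. The experiments of (Davis et al., 2007) try both the identity and the inverse sample covariance as the prior, and tune the slack parameter over a grid. Theorem 1(c) competes with the best of all such choices, including the data-dependent ones, and it holds out no samples.

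**Structured estimators.** Suppose that a method has loss at most $\epsilon$ with probability at least $1-\gamma$ on some class of matrices. Its truncated risk is then at most $\epsilon+\gamma R^*$. Its wrapped version has risk at most $(1+\eta)(\epsilon+\gamma R^*)+e^{-J}R^*$ on that class, and it is minimax over all matrices. The original method may have infinite risk.

**Admissibility.** The bounds of Theorem 1 are also met by an admissible estimator, by a standard and non-constructive argument. Consider the non-randomized estimators whose risk is nowhere above that of $\tilde\delta$. This class is nonempty by convexity of the loss. Take a sequence in it that minimizes the risk at $A=I$. By (3.2), the corresponding covariance estimates are bounded in $L^1$. By the theorem of (Komlós, 1967), the Cesàro means of a subsequence converge almost everywhere. Convexity and Fatou's lemma show that the limit is a minimizer. By strict convexity the minimizer is unique up to null sets, so no estimator dominates it.

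Several questions remain open. Our results use Gaussian data, the loss (3.1) in the stated direction, and a ratio $n/d$ bounded away from one. We have not optimized $c_0$ or run experiments, so we make no claim about dimensions of practical size. Finally, when $\Lambda$ is a constant multiple of $d$, our upper and lower bounds on $\mathcal P(\Lambda)$ do not match.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., & Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.*, 52.

Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Ann. Statist.*, 8.

Berger, J. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.*, 77.

Bhagwat, P., Strawderman, W. E., & George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

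Bickel, P. J., & Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.*, 36.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Davis, J. V., Kulis, B., Jain, P., Sra, S., & Dhillon, I. S. (2007). Information-theoretic metric learning. *Int. Conf. on Machine Learning (ICML)*.

Dey, D. K., & Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. *Ann. Statist.*, 13.

Friedman, J., Hastie, T., & Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.*, 14.

Hodges, J. L., & Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 23.

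James, W., & Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium*, vol. 1.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.*, 28.

Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.*, 18.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press.

Ledoit, O., & Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli*, 24.

Leiner, J., Duan, B., Wasserman, L., & Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.*, 120.

Maruyama, Y., & Strawderman, W. E. (2018). A Gaussian sequence approach for proving minimaxity: a review. arXiv:1810.02088.

Perron, F. (1992). Minimax estimators of a covariance matrix. *J. Multivariate Anal.*, 43.

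Polyanskiy, Y., Poor, H. V., & Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory*, 56.

Strassen, V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. on Information Theory*.

Takemura, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. *Tsukuba J. Math.*, 8.

Trippe, B. L., Deshpande, S. K., & Broderick, T. (2023). Confidently comparing estimates with the c-value. *J. Amer. Statist. Assoc.*

Tsukuma, H. (2015). Estimation of a high-dimensional covariance matrix with the Stein loss. arXiv:1506.00748.

Yekutieli, D., Xiang, D., Wallin, J., & Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
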